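# Learning from Overt Forms in Optimality Theory

Claude

*Autonomous unpublished manuscript*

This article determines how much structural ambiguity a general learning procedure for Optimality Theory can tolerate. The learner knows the $N$ constraints and each input, but hears only the overt part of the output. The data contain no noise or variation. We measure ambiguity by the *sensitivity* $s$, the largest number of constraints that can be simultaneously crucial to the interpretation of one overt form. A new procedure, Nested Constraint Demotion, makes at most $2N^{6s+2}$ errors in predicting overt forms and uses $N^{O(s+1)}$ parser calls per datum. Under a standard assumption about local pseudorandom generators, this measure gives the exact boundary: the systems built from a family of ambiguity patterns have an efficient learner if and only if the family has bounded sensitivity. Under the same assumption, some ambiguity that is tractable for ranked constraints is intractable for weighted ones.

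*Keywords:* Optimality Theory, learnability, hidden structure, structural ambiguity, mistake bounds

Can a grammar be learned efficiently from what is actually heard? Tesar and Smolensky (1998; henceforth, T&S) proved that in Optimality Theory (OT; Prince and Smolensky 2004), a ranking of $N$ constraints can be learned from a quadratic number of informative examples, whatever the constraints say. Their examples are full structural descriptions. A child hears stresses, however, and must infer the feet.

For this larger problem T&S proposed alternating between interpreting the data and reranking, and they left convergence and efficiency open. The strategy turned out to fail on some languages (Tesar and Smolensky 2000). A learner that searches combinations of interpretations always succeeds, but has no polynomial bound (Tesar 1997, 2004), and finding a ranking consistent with overt data is NP-hard (Eisner 2000). We know of no general polynomial guarantee even when every overt form has at most two interpretations.

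This article gives such a guarantee for known inputs and noise-free data. It holds whenever a bounded number of constraints are crucial to the interpretation of each form. The number of interpretations may be infinite, and different constraints may be crucial for different forms. Under a cryptographic assumption, we also prove the converse for learners that, like T&S's, are independent of the content of the constraints: *every* family of ambiguity patterns with no such bound makes efficient learning impossible, whatever hypotheses the learner uses.

Section 1 states the problem and defines sensitivity. Section 2 develops Nested Constraint Demotion, and section 3 turns it into an error-driven learner. Section 4 presents the lower bounds, the comparison with weighted constraints, and related work. Section 5 concludes. The proofs are in the appendix.

## 1 Learnability and Hidden Structure

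### 1.1 Descriptions, Overt Forms, and Tables

A *system* consists of $N\ge2$ constraints and, for each input $I$, a nonempty and possibly infinite set $\mathrm{Gen}(I)$ of structural descriptions. Each description has an *overt form*, which is a finite string, and a *profile* $x\in\mathbb N^N$, where $x_c$ is the number of marks assessed by constraint $c$.

A *ranking* is a total order of the constraints. One profile is *more harmonic* than another if it has fewer marks on the highest constraint that distinguishes them. To *filter* a nonempty set $X$ of profiles by $c$ is to keep those with the fewest marks on $c$. Filtering by all the constraints, in the order given by a ranking $\rho$, leaves a single profile, $\mathrm{opt}(X,\rho)$.

The descriptions in $\mathrm{Gen}(I)$ with overt form $o$ are the *interpretations* of $o$. When there are any, their profiles form the *table* $A(I,o)$. We picture profiles as rows and constraints as columns.

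The target ranking is written $\pi$. The position of $c$ in it is $p(c)$, with 1 at the top.

### 1.2 The Learning Problem

We count errors, as in T&S and in Littlestone's (1988) mistake-bound model.

(1) *Learning from overt forms*

Inputs arrive in an arbitrary order. For each, the learner predicts an overt form and then hears the overt form of the $\pi$-optimal description. A mismatch is an *error*. For every input presented, all $\pi$-optimal descriptions are assumed to have the same overt form.

The predictions are private, so the evidence is entirely positive. The learner may use the two kinds of parsing distinguished by T&S, with any ranking $\rho$.

(2) *Two parsers*

a. *Production-directed parsing* takes $I$ and $\rho$. It returns the profile and overt form of a $\rho$-optimal member of $\mathrm{Gen}(I)$.

b. *Robust interpretive parsing* takes $I$, $o$, and $\rho$. It returns $\mathrm{opt}(A(I,o),\rho)$.

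Our learner needs no other access to the system. Parsing can itself be hard (Eisner 2000), so for the lower bounds we remove that difficulty by supplying each input's finite tableau explicitly. In that setting, a learner is *polynomial-time* if its time per datum is polynomial in the total size of the data so far. It is *efficient* if, in addition, its expected number of errors on every data sequence is bounded by a polynomial in $N$ and the largest tableau size. Learners may be randomized unless we say otherwise.

### 1.3 Measuring Ambiguity

Write $\rho{\downarrow}c$ for the ranking obtained from $\rho$ by moving $c$ to the bottom.

(3) *Sensitivity*

A constraint $c$ is *crucial* for a table $A$ under $\rho$ if $\mathrm{opt}(A,\rho{\downarrow}c)\ne\mathrm{opt}(A,\rho)$. The *sensitivity* $s(A)$ is the largest number of constraints crucial for $A$ under a single ranking.

The name is borrowed from the analogous measure for Boolean functions (see Nisan 1991). Only the competition among interpretations of one overt form matters in (3). Competition between different overt forms is unrestricted.

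Sensitivity is at most the *dimension* of the table, meaning the dimension of its affine hull; see (17). Hence a form with $r$ interpretations has sensitivity at most $r-1$, and a fully observed description has sensitivity 0.

Sensitivity can also stay bounded while ambiguity grows. Suppose that only foot boundaries are hidden, and that $h$ constraints distinguish footings of the same overt form. Then sensitivity is at most $h$ for words of any length. This remains true if those constraints have any number of copies indexed to classes of words, and if any number of other constraints are present.

## 2 Nested Constraint Demotion

### 2.1 The Basic Idea

Constraint Demotion converges because no constraint ever falls below its target position. A misinterpreted datum can destroy this property, and the learner cannot tell when that has happened.

Our remedy is to record the assumptions about the ranking on which each interpretation rests. Every sequence of assumptions has its own hierarchy, trained only on data interpreted under those assumptions. If the assumptions are true, the interpretations are correct and the hierarchy obeys the usual guarantee. If a hierarchy runs out of room for demotion, its assumptions cannot all be true. The last assumption is then itself demoted, in a hierarchy belonging to the assumptions before it.

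For this to be efficient, a short sequence of assumptions must suffice to fix an interpretation. We next construct sequences whose total size is bounded by the sensitivity.

### 2.2 Conflicts and Contexts

Let $X$ be a nonempty set of profiles, and let $m_c(X)$ be the least number of marks that $c$ assesses in $X$. For a set $T$ of constraints, put

$$X_T=\{x\in X: x_c=m_c(X)\text{ for all }c\in T\}.$$

Call $X$ *settled* if it contains the profile $m(X)$ that attains all $N$ minima. Every ranking then selects that profile.

(4) *Conflicts*

A *conflict* in $X$ is a pair $(T,l)$, where $T$ is a nonempty set of constraints, $l$ is a constraint outside $T$, $X_T\neq\emptyset$, and

$$m_l(X_{T\setminus\{c\}})<m_l(X_T)\quad\text{for every }c\in T.$$

Its *cost* is $m_l(X_T)$. Its *residue* is $\{x\in X_T:x_l=m_l(X_T)\}$.

Thus the members of $T$ can be best satisfied together, doing so forces extra marks on $l$, and each member is needed to force that many.

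(5) *Commitments and contexts*

A *commitment* is a triple $(T,l,k)$ with $l\notin T$ and $|T|<k\le N$. It is *true* if $p(l)=k$ and every member of $T$ dominates $l$ in $\pi$.

A sequence of commitments is true if all its members are, and false otherwise. Its *size* is the sum of the numbers $|T|$. A *context* is a sequence in which every $T$ is nonempty. The empty context $\varepsilon$ is true.

The learner's memory is a set of *rejected* sequences, initially empty. Write $\gamma\cdot(T,l,k)$ for a context $\gamma$ extended by one commitment. The *level* $h_\gamma(T,l)$ is the least $k$ with $|T|<k\le N$ for which $\gamma\cdot(T,l,k)$ is unrejected. It is $\infty$ if there is no such $k$. Rejecting the extension at the current level therefore demotes $(T,l)$ within $\gamma$.

For empty $T$ we write $h_\gamma(c)$ for $h_\gamma(\emptyset,c)$. These levels form an ordinary stratified hierarchy. Let $\rho_\gamma$ rank the constraints by increasing level, breaking ties in a fixed order. (Boersma 2009 explains why an error-driven learner should parse with a total refinement of its hierarchy.)

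Interpretation resolves conflicts one at a time. It uses a bound $g$, the learner's current guess at the sensitivity.

(6) *Interpret*$(\gamma,A)$

Set $X=A$ and $b=g$. While $X$ is not settled:

- Consider the conflicts $(T,l)$ in $X$ with $|T|\le b$ and $h_\gamma(T,l)<\infty$. If there are none, end *stuck* in context $\gamma$.
- Among those of least level $k$, choose one of greatest cost. Break remaining ties in a fixed order.
- Replace $\gamma$ by $\gamma\cdot(T,l,k)$, $X$ by the residue, and $b$ by $b-|T|$.

When $X$ is settled, end in context $\gamma$ with the profile $m(X)$.

Demotion applies to an intended winner $w$ and a loser $x$ that is at least as harmonic as $w$ under $\rho_\gamma$.

(7) *Demote*$(\gamma,w,x)$

If $w=x$, reject $\gamma$. Otherwise, let $c$ be the highest constraint in $\rho_\gamma$ on which they differ.

- If $h_\gamma(c)=\infty$, reject $\gamma$.
- If $h_\gamma(c)$ is finite, reject $\gamma\cdot(\emptyset,c,h_\gamma(c))$.

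### 2.3 An Example: Medial Stress

Suppose each word has one binary foot. The constraints IAMB and TROCH govern its head, and LEFT and RIGHT its alignment. A trisyllable with medial stress has table (8), of sensitivity 1.

(8) *Interpretations of* σ ˈσ σ

| | IAMB | TROCH | RIGHT | LEFT |
|---|:-:|:-:|:-:|:-:|
| a. (σ ˈσ) σ | | * | * | |
| b. σ (ˈσ σ) | * | | | * |

Let the target be RIGHT ≫ TROCH ≫ IAMB ≫ LEFT, which selects (8b). Take $g=1$, and break ties in the order of the columns. The learner initially produces σ (σ ˈσ), so hearing medial stress is an error.

Interpret chooses the commitment ({IAMB}, TROCH, 2) and returns (8a). Comparing (8a) with the learner's own output then demotes RIGHT. This is a bad demotion, since RIGHT belongs at the top. But it occurs only within the context ({IAMB}, TROCH, 2), which is false.

If later data lead to the rejection of that context, the conflict ({IAMB}, TROCH) drops a level and another conflict takes over. The true context ({TROCH}, IAMB, 3), which yields (8b), will never be rejected.

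### 2.4 Why Not a Single Ranking?

One might hope that a better rule for choosing interpretations would make the extra hierarchies unnecessary. The following result, proved as (32), limits that hope.

(9) *Theorem: Single rankings do not suffice*

Unless P = NP, no deterministic efficient learner can make its predictions from one current ranking, computed from the preceding data. This holds even when every tableau has three candidates and every overt form has at most two interpretations.

T&S argued, citing Pitt and Valiant (1988), that a learner benefits from hypotheses that are not themselves possible adult grammars. Theorem (9) shows that for deterministic learning from overt forms, such hypotheses are required unless P = NP.

## 3 Selecting Overt Forms: Error-Driven Nested Demotion

### 3.1 Parsing Supplies the Competitors

With many hierarchies, the learner must still make one prediction, and there may be infinitely many overt forms to choose from. Production-directed parsing first reduces them to a finite list. Members of the list are then compared in pairs.

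(10) *Comparing two overt forms of an input*

Take the forms in alphabetical order. Run Interpret on the table of the first, starting from $\varepsilon$. Then run it on the table of the second, starting from the context just reached.

If either run gets stuck, stop with no winner. Otherwise, let $\gamma$ be the final context. The *winner* is the form whose returned profile is more harmonic under $\rho_\gamma$. Equal profiles give no winner.

(11) *Nested Constraint Demotion (NCD)*

Start with $g=0$ and an empty memory. For each input $I$:

a. For each context $\gamma$ of size at most $g$, apply production-directed parsing with $\rho_\gamma$, obtaining a profile $x_\gamma$ and an overt form. Let $L$ be the set of these forms.

b. Predict the member of $L$ that wins against every other member. If there is none, predict any member.

c. Hear the correct form $o$. If the prediction was wrong, do one of the following.

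- If $o\notin L$, run Interpret$(\varepsilon,A(I,o))$, ending in context $\gamma$. If it is stuck, reject $\gamma$. If it returns $w$, apply Demote$(\gamma,w,x_\gamma)$.
- If $o\in L$, take a comparison with some $o'\in L$ that $o$ did not win, ending in context $\gamma$. If it got stuck, reject $\gamma$. Otherwise apply Demote$(\gamma,w,x)$, where $w$ and $x$ are the profiles it returned for $o$ and $o'$.

d. If $\varepsilon$ has been rejected, empty the memory and increase $g$ by one.

### 3.2 Data Complexity

Each error rejects a new sequence. Once $g$ is large enough, no true sequence is ever rejected, so the learner stops restarting. Counting sequences gives the main positive result, proved as (26).

(12) *Theorem: Learning from overt forms*

In problem (1), suppose that every table of every input presented has sensitivity at most $s$. Then NCD, which is not told $s$, makes at most

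$$2N^{6s+2}$$

errors. For each datum it uses $N^{O(s+1)}$ parser calls and elementary operations on their results. If $s=0$, it makes at most $N(N-1)/2$ errors.

The error bound does not depend on the order of the data, the length of the words, or the number of candidates. No unambiguous datum need ever occur. On an infinite data sequence, the learner eventually stops changing and is correct from then on. The case $s=0$ recovers T&S's bound for learning from a single initial stratum.

## 4 Issues for the Nested Demotion Approach

### 4.1 The Boundary of Efficient Learnability

Does any further kind of ambiguity allow efficient learning? A negative answer must concern computation. A learner with unlimited time can let all consistent rankings vote, and so make at most $\log_2N!$ errors (Littlestone 1988).

We use the following assumption about Goldreich's (2000) generator, in the form given by Daniely and Vardi (2021). For $z\in\{0,1\}^n$ and a tuple $S=(i_1,\dots,i_k)$ of distinct indices, write $z_S=(z_{i_1},\dots,z_{i_k})$.

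(13) *Assumption: Local pseudorandom generators*

For every integer $C\ge2$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Choose $z$ and $m=n^C$ tuples $S_1,\dots,S_m$ uniformly and independently. Given the tuples, no probabilistic polynomial-time algorithm distinguishes $P(z_{S_1}),\dots,P(z_{S_m})$ from $m$ uniform bits with advantage above $1/3$ for all large $n$.

The *linear form* of the assumption adds that $k\le\alpha C$ for an absolute constant $\alpha$. It follows from the conjectured security of Applebaum and Lovett's (2016) candidate generator.

To specify a kind of ambiguity, take any nonempty family $\mathcal A$ of finite tables. A learner that is independent of constraint content should handle these patterns no matter which constraints supply the columns. Accordingly, call $A'$ a *variant* of $A$ if $A'=\varphi(A)$, where each coordinate of $\varphi(x)$ is either a fixed coordinate of $x$ or a constant. In other words, columns may be reordered, copied, or dropped, and indifferent constraints may be added. A system is *of type* $\mathcal A$ if each of its tables is a variant of some member of $\mathcal A$.

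(14) *Theorem: The boundary of learnability*

Assume (13). The systems of type $\mathcal A$, given by explicit tableaux, have an efficient learner from overt forms if and only if

$$\sup_{A\in\mathcal A}s(A)<\infty.$$

The "if" direction needs no assumption.

This is proved as (29). The hardness argument requires no specially designed table. It works with any table having enough crucial constraints, placed in competition with one unambiguous form. So, under (13), NCD is efficient for every type for which any learner is.

The linear dependence of the exponent on $s$ is also needed, as shown in (30).

(15) *Theorem: The exponent*

Assume the linear form of (13), and fix $s\ge2\alpha$. For infinitely many $N$, any given polynomial-time learner makes more than $\frac1{16}(N/2)^{\lfloor s/\alpha\rfloor}$ expected errors on some data sequence whose tables have sensitivity at most $s$.

### 4.2 Strict Domination and Weighting

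In Harmonic Grammar (Legendre, Miyata, and Smolensky 1990), the optimal description minimizes a weighted sum of marks. Magri (2013) showed that algorithms for weights can be adapted to rankings. With hidden structure, the two theories have been compared by simulation, with results that depend on the learner used (Jarosz 2013, Boersma and Pater 2016).

Dimension measures ambiguity without reference to either theory, and it separates them. The next result is proved as (31).

(16) *Theorem: Rankings and weights*

Consider the systems, given by explicit tableaux, whose tables have dimension at most 2.

a. If the target is a ranking, they have an efficient learner from overt forms.

b. If the target is a weighting, then under (13) they have none, even when every weight is 1 or 2.

Weights can select intermediate points of a trade-off that rankings cannot (see Legendre, Sorace, and Smolensky 2006). The proof uses this to hide a computation in a trade-off between linear and quadratic mark counts. The hard systems become easy when descriptions are visible, so the difficulty is due to hidden structure. This gives precise support to T&S's contention that strict domination aids learning.

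### 4.3 Other Approaches to Hidden Structure

The closest algorithm to NCD is Tesar's (1997, 2004) inconsistency detection learner. From it we take the idea of keeping several hierarchies and abandoning those that prove inconsistent. Tesar's hypotheses correspond to combinations of interpretations of the accumulated data, so they can multiply with each ambiguous datum. Ours correspond to short statements about the ranking, so their number is bounded in advance. The bookkeeping resembles assumption-based truth maintenance (de Kleer 1986). The argument within a true context is T&S's own.

Eisner (2000) proved that finding a consistent ranking is NP-hard, using forms with very many interpretations. He also discussed restricting the interpretation sets as a possible way out. Such hardness results leave open whether overt forms can be predicted by other means. Theorems (9) and (12) show that the two problems separate already at two interpretations, unless P = NP.

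There is a precedent in Boolean learning. Disjunctions of a constant number of conjunctions are learnable with a larger hypothesis class (Pitt and Valiant 1988), and Daniely and Vardi (2021) showed under (13) that any unbounded number is hard. Our lower bound adapts their use of one conjunction per row of the truth table of $P$. The new step is that a crucial constraint in an arbitrary table can serve as such a conjunction.

### 4.4 What Remains Open

The bound in (12) establishes polynomial growth, but it is not a realistic estimate of a child's data requirements. For a dozen constraints and $s\ge1$, it exceeds the number of rankings. We have not tried to optimize the coefficient 6 or tested NCD in simulations.

The lower bounds concern whole types of system. A particular constraint set of high sensitivity might still be learnable by a method tailored to it.

Finally, NCD learns to predict overt forms from known inputs. It need not identify the target's hidden structures. Unknown underlying forms, the subset problem, and noisy data are outside the present results.

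## 5 Summary and Conclusions

Constraint Demotion extends to overt data when it is applied to the assumptions behind an interpretation as well as to the constraints themselves. Given inputs and noise-free data, the resulting learner uses only the two standard parsers and makes polynomially many errors whenever sensitivity is bounded.

Under the generator assumption, bounded sensitivity is also necessary for efficient learning of a type of system, and the guarantee for two-dimensional ambiguity is lost when rankings are replaced by weights. Whether a theory of hidden structure supports general, efficient learning thus depends on a quantity that can be read from its tableaux.

## Appendix: Correctness and Complexity

Section A.1 bounds chains of conflicts by sensitivity. Sections A.2 and A.3 analyze NCD. Section A.4 proves the cryptographic lower bounds, and section A.5 treats single rankings.

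### A.1 Sensitivity

(17) **Lemma** $s(A)$ is at most the dimension of $A$.

*Proof* Filter $A$ in the order $\rho$. If $c$ is constant on the surviving set when it is reached, omitting it changes none of the later surviving sets, so $c$ is not crucial. If $c$ is not constant there, the next surviving set lies in a hyperplane that does not contain the current one. Hence the dimension drops at every crucial constraint. □

(18) **Lemma** If $A'$ is a variant of $A$, then $s(A')\le s(A)$.

*Proof* We first show that if moving $c$ to *any* lower position in $\rho$ changes the optimum, then $c$ is crucial. Let $a$ be the old optimum and $b$ the new one. The highest constraint distinguishing them under $\rho$ must be $c$, since any other would remain highest after the move. It favors $a$. After the move, the highest distinguishing constraint favors $b$, so it is the highest one other than $c$. Thus $b$ also beats $a$ under $\rho{\downarrow}c$.

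Now let $A'=\varphi(A)$. A ranking $\rho'$ of its columns induces a ranking $\rho$ of the columns of $A$: order the copied columns by their highest copies, and put the uncopied columns last, in a fixed order. Filtering by a constant column or a repeated copy removes nothing. The uncopied columns only choose among rows with the same image. Therefore

$$\mathrm{opt}(A',\rho')=\varphi(\mathrm{opt}(A,\rho)).$$

Moving a column $j$ to the bottom of $\rho'$ can change $\rho$ only if $j$ is the highest copy of some $c$, and it then moves only $c$ downward. So if $j$ is crucial for $A'$ under $\rho'$, then $c$ is crucial for $A$ under $\rho$. Distinct such $j$ give distinct $c$. □

We will use the following observation. If $X_T\ne\emptyset$, filtering $X$ by the members of $T$ in any order leaves $X_T$. Indeed, $X_T$ survives each step, so each minimum encountered is the minimum over $X$.

(19) **Lemma** Let $X_0=A$. For $j=1,\dots,r$, let $(T_j,l_j)$ be a conflict in $X_{j-1}$ with residue $X_j$. Then $\sum_j|T_j|\le s(A)$.

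*Proof* By (4), each member of $T_j\cup\{l_j\}$ is nonconstant on $X_{j-1}$ and constant on $X_j$. These sets of constraints are therefore pairwise disjoint. Choose a ranking $\rho$ that begins

$$T_1\gg l_1\gg T_2\gg l_2\gg\dots\gg T_r\gg l_r,$$

with any order inside each $T_j$. By the observation, filtering through $l_j$ leaves $X_j$. So the optimum has $v_j$ marks on $l_j$, where $v_j$ is the cost of the $j$th conflict.

Move any $c\in T_j$ to the bottom. The set reaching $l_j$ is now $(X_{j-1})_{T_j\setminus\{c\}}$. By (4), the new optimum has fewer than $v_j$ marks on $l_j$. Thus every member of every $T_j$ is crucial under the one ranking $\rho$. □

### A.2 Nested Constraint Demotion

(20) **Def.** The memory is *sound* if no true sequence has been rejected.

(21) **Lemma** Suppose the memory is sound and $s(A)\le g$. If a run of Interpret on $A$ ends in a true context, it is not stuck, and it returns $\mathrm{opt}(A,\pi)$.

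*Proof* Every context visited is a prefix of the final one, so all are true. Let $a=\mathrm{opt}(A,\pi)$. We show by induction that $a\in X$ throughout the run. This holds initially.

Suppose $a\in X$, so that $a=\mathrm{opt}(X,\pi)$. If $X$ is settled, then $m(X)=a$, as required.

Otherwise, let $l^*$ be the highest constraint in $\pi$ with $a_{l^*}>m_{l^*}(X)$, and let $U$ be the set of constraints above it. Then $a\in X_U$. All members of $X_U$ agree with $a$ on $U$, so the optimality of $a$ gives $m_{l^*}(X_U)=a_{l^*}$.

Choose an inclusion-minimal $T^*\subseteq U$ with $m_{l^*}(X_{T^*})=a_{l^*}$. It is nonempty because $a_{l^*}>m_{l^*}(X)$. By minimality, $(T^*,l^*)$ is a conflict in $X$, with cost $a_{l^*}$.

Apply (19) to the conflicts already chosen in this run, followed by $(T^*,l^*)$. This gives $|T^*|\le b$. If $\gamma$ is the current context, the sequence $\gamma\cdot(T^*,l^*,p(l^*))$ is true and hence unrejected. So the run is not stuck. It chooses a commitment $(T,l,k)$ with

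$$k\le h_\gamma(T^*,l^*)\le p(l^*).$$

That commitment is true, because it belongs to the final context. Hence $p(l)=k$ and $T\subseteq U$, and in particular $a\in X_T$.

If $k<p(l^*)$, then $l\in U$. This would give $m_l(X_T)=a_l=m_l(X)$, which is impossible for a conflict. Therefore $l=l^*$, and the two conflicts have the same level.

Interpret chooses the greatest cost at that level, so $m_l(X_T)\ge a_l$. The reverse inequality holds because $a\in X_T$. Thus $a$ belongs to the residue. □

(22) **Lemma** Suppose the memory is sound and $x$ is at least as harmonic as $w$ under $\rho_\gamma$. Suppose also that, if $\gamma$ is true, $w$ is strictly more harmonic than $x$ under $\pi$. Then Demote$(\gamma,w,x)$ rejects a false sequence.

*Proof* If $\gamma$ is false, so is every sequence beginning with it. Suppose it is true. Then $w\ne x$, and soundness gives $h_\gamma(d)\le p(d)$ for every constraint $d$. So Demote does not reject $\gamma$ itself.

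Let $c$ and $c'$ be the highest constraints distinguishing $w$ from $x$ in $\rho_\gamma$ and in $\pi$, respectively. The first favors $x$ and the second favors $w$, so they are different. Consequently

$$h_\gamma(c)\le h_\gamma(c')\le p(c')<p(c).$$

The commitment $(\emptyset,c,h_\gamma(c))$ is therefore false. □

### A.3 Error-Driven Nested Demotion

(23) **Lemma** Each error of NCD rejects a previously unrejected sequence. It is either a context of size at most $2g$, or such a context followed by one commitment with empty $T$. If the memory is sound and every table of the current input has sensitivity at most $g$, the rejected sequence is false.

*Proof* First we check that step (11c) is well defined. If $o\notin L$, the context reached has size at most $g$, so $x_\gamma$ was computed in (11a). It is optimal under $\rho_\gamma$, and hence at least as harmonic as any returned $w$.

If $o\in L$, then $o$ failed to win some comparison, since otherwise it would have been predicted. If that comparison was not stuck, $x$ is at least as harmonic as $w$ under $\rho_\gamma$.

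By (11d), $\varepsilon$ is unrejected at the start of each round. Interpret moves only to unrejected contexts, and each run adds at most $g$ to the size. So the final context $\gamma$ is unrejected and has size at most $2g$. An extension $\gamma\cdot(\emptyset,c,h_\gamma(c))$ is unrejected by the definition of level. This proves the first two statements.

For the last statement, a stuck context is false by (21). Suppose instead that Demote is applied, and that $\gamma$ is true. Every run of Interpret involved then ended in a true context. By (21), $w=\mathrm{opt}(A(I,o),\pi)$. Since $o$ is the correct form, $w$ is the $\pi$-optimal profile in all of $\mathrm{Gen}(I)$.

In both cases of (11c), the loser is the profile of a description whose overt form is not $o$. By (1), it is strictly less harmonic than $w$ under $\pi$. The hypotheses of (22) therefore hold. □

(24) **Lemma** There are at most $N^{3r}$ contexts of size at most $r$.

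*Proof* Call the number $Q_r$, so that $Q_0=1$. For $t\ge1$, the number of commitments with $|T|=t$ is at most $N^2\binom{N-1}{t}\le(N-1)N^{t+1}$. Classifying nonempty contexts by their first commitment gives, by induction on $r\ge1$,

$$Q_r\le1+\sum_{t=1}^r(N-1)N^{t+1}N^{3(r-t)}\le1+\frac{N}{N+1}N^{3r}\le N^{3r}.\qquad\square$$

(25) **Lemma** With bound $g$, a round of NCD takes $N^{O(g+1)}$ parser calls and elementary operations.

*Proof* Each set $X$ in Interpret results from filtering $A$ by a sequence $\tau=T_1,l_1,T_2,l_2,\dots$ of constraints. We represent $X$ by $\tau$. To parse with a sequence, delete later repetitions and complete it to a ranking.

An interpretive parse with $\tau,c$ gives $m_c(X)$. A parse with $\tau,T$ attains all the minima for $T$ exactly when $X_T\ne\emptyset$. Taking $T$ to contain every constraint tests whether $X$ is settled. When $X_T\ne\emptyset$, a parse with $\tau,T,l$ gives $m_l(X_T)$.

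These calls suffice to test (4) and compute costs. Each of the at most $g$ steps considers at most $N^{g+1}$ pairs $(T,l)$. By (24), a round needs at most $N^{3g}$ production parses and $N^{6g}$ comparisons. By (23) and (24), the memory contains at most $(N^2+1)N^{6g}$ sequences. □

(26) **Theorem** NCD has the bounds stated in (12).

*Proof* By (23) and (24), at most $(N^2+1)N^{6g}$ errors occur with any one value of $g$.

If $g$ reaches $s$, the memory starts empty, and by (23) it stays sound. The true context $\varepsilon$ is then never rejected, so $g$ never exceeds $s$. Since $N\ge2$, the total number of errors is at most

$$(N^2+1)\sum_{g=0}^sN^{6g}\le\frac54\cdot\frac{64}{63}\,N^{6s+2}<2N^{6s+2}.$$

The bound on work follows from (25).

If $s=0$, the only context is $\varepsilon$. Each error increases some $h_\varepsilon(c)$, which starts at 1 and never exceeds $p(c)$. There are thus at most $\sum_c(p(c)-1)=N(N-1)/2$ errors. □

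### A.4 Lower Bounds

Fix $C$, $k$, and $P$ as in (13). A sequence of systems, indexed by $n$, *encodes* $P$ if two conditions hold:

- Each tuple $S$ is an input, whose tableau can be built in polynomial time from $n$ and $S$.
- For each $z\in\{0,1\}^n$, some target grammar assigns every input $S$ the unique overt form $P(z_S)$.

The target grammars may be rankings or weightings.

(27) **Lemma** Assume (13). On systems encoding $P$, every polynomial-time learner makes more than $n^C/16$ expected errors on some data sequence, for infinitely many $n$.

*Proof* Suppose not, and put $m=n^C$. Given tuples $S_1,\dots,S_m$ and bits $y_1,\dots,y_m$, present the tableaux in order, with $y_j$ as the form heard. If the learner exceeds its time bound or fails to output a bit, use the prediction 0 from then on. Accept if there are fewer than $m/4$ errors.

If $y_j=P(z_{S_j})$ for all $j$, the data come from a target grammar. For all large $n$, Markov's inequality then gives acceptance probability at least $3/4$.

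If the bits are uniform, each is independent of everything that determines its prediction. The number of errors is binomial with parameters $m$ and $1/2$, and the acceptance probability tends to 0. This contradicts (13). □

(28) **Lemma** If $A$ is a finite table with $s(A)\ge2^k$, then $P$ is encoded by systems of type $\{A\}$ with $O(n)$ constraints and tableaux of size $O(n)$.

*Proof* Choose $\rho$ under which at least $2^k$ constraints are crucial, and let $a=\mathrm{opt}(A,\rho)$. Assign a distinct crucial column $c_u$ to each $u\in\{0,1\}^k$ with $P(u)=1$. The new system has the following constraints:

- one for each unassigned column of $A$;
- $[u,i,\beta]$, for each $u$ with $P(u)=1$, each $i\le n$, and each $\beta\in\{0,1\}$;
- one further constraint $Z$.

For the input $S=(i_1,\dots,i_k)$, overt form 1 has a description for each row $x\in A$. Its marks on unassigned columns are those of $x$. Constraint $[u,i,\beta]$ assesses $x_{c_u}$ marks if $(i,\beta)=(i_q,1-u_q)$ for some $q$, and no marks otherwise. Constraint $Z$ assesses one mark.

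Overt form 0 has a single description. Its marks equal those of the description for $a$, except that it satisfies $Z$. Both tables are variants of $A$, the second because all its columns are constant.

Given $z$, construct the target from $\rho$ as follows. Replace each $c_u$ by the block of constraints $[u,i,z_i]$, $i\le n$. Below this whole ranking put the constraints $[u,i,1-z_i]$. Put $Z$ last.

On input $S$, the block for $u$ contains a copy of column $c_u$ exactly when $z_{i_q}\ne u_q$ for some $q$, that is, when $z_S\ne u$. If $z_S=u$, all copies of $c_u$ are in the lower group.

If $P(z_S)=0$, the target therefore orders the rows of $A$ as $\rho$ does. The best interpretation of form 1 is the one for $a$, and it loses to form 0 on $Z$.

If $P(z_S)=1$, the target orders the rows as $\rho{\downarrow}c_{z_S}$ does. Since $c_{z_S}$ is crucial, some row beats $a$ before $Z$ is reached, and form 1 wins. In both cases the overt form is $P(z_S)$. □

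(29) **Theorem** The equivalence in (14) holds.

*Proof* If sensitivity is bounded on $\mathcal A$, then by (18) it is bounded on all systems of type $\mathcal A$. Explicit tableaux can be parsed by inspection, so NCD is efficient by (26).

Suppose instead that sensitivity is unbounded and an efficient learner exists. For some integer $D\ge1$, its expected errors are at most $(N+B)^D$, where $B$ is the largest tableau size. Take $k$ and $P$ from (13) with $C=D+1$, and fix $A\in\mathcal A$ with $s(A)\ge2^k$. On the systems of (28), the learner makes $O(n^D)$ expected errors. This contradicts (27). □

(30) **Theorem** The lower bound in (15) holds.

*Proof* Take $C=\lfloor s/\alpha\rfloor$, with $k\le\alpha C\le s$ and $P$ supplied by the linear form of (13). Use $N=2n$ constraints $[i,\beta]$, for $i\le n$ and $\beta\in\{0,1\}$.

Input $S$ has one description for each $t\in\{0,1\}^k$, with overt form $P(t)$. Constraint $[i_q,\beta]$ assesses one mark when $t_q\ne\beta$. There are no other marks.

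Profiles are affine functions of $t$, so by (17) every table has sensitivity at most $k$. Ranking all $[i,z_i]$ above all $[i,1-z_i]$ makes $t=z_S$ the unique optimum. These systems encode $P$, and (27) gives the bound. □

(31) **Theorem** Both statements in (16) hold.

*Proof* Statement (a) follows from (17) and (26).

For (b), take any $C$, with its $k$ and $P$, and put $M=2^k-1$. Use constraints $0,1,\dots,n$. Input $S$ has descriptions $t=0,\dots,M$. Write $t=\sum_{q=1}^k2^{q-1}t_q$ in binary, and give $t$ the overt form $P(t_1,\dots,t_k)$.

Constraint 0 assesses $(t+M)^2$ marks, constraint $i_q$ assesses $2^q(M-t)$ marks, and the others assess none. Profiles are affine functions of $(t,t^2)$, so every table has dimension at most 2.

Give constraint 0 weight 1 and each constraint $i\ge1$ weight $1+z_i$. With $u=\sum_q2^{q-1}z_{i_q}$, the weighted sum for description $t$ is

$$(t+M)^2+2(M-t)(M+u)=(t-u)^2+(3M^2+2Mu-u^2).$$

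Its unique minimum is at $t=u$, whose overt form is $P(z_S)$. So these systems encode $P$, with tableaux of size $O(n)$. Choosing $C$ above the degree of a supposed polynomial error bound contradicts (27). □

If the description $t$ were visible in these last systems, each datum would give a linear equation in $z$ over the rationals. Gaussian elimination would then predict correctly whenever the new equation's coefficient vector lay in the span of the earlier ones, and so would make at most $n$ errors.

### A.5 Single Rankings

(32) **Theorem** A learner of the kind described in (9) would imply P = NP.

*Proof* We reduce from 3-SAT. For each variable, introduce two constraints, one for each of its literals. Write $V_\lambda$ for the constraint belonging to literal $\lambda$. A ranking defines a truth assignment in which $\lambda$ is true exactly when $V_\lambda\gg V_{\neg\lambda}$.

For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, introduce fresh constraints $D_1,D_2,D_3$, with subscripts read modulo 3, and three inputs. The $j$th input has the following descriptions, each violating the listed constraints once and no others.

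| Constraints violated | Overt form |
|---|:-:|
| $V_{\lambda_j},\ D_j$ | 0 |
| $V_{\neg\lambda_j},\ D_j$ | 1 |
| $V_{\lambda_j},\ D_{j+1}$ | 1 |

Form 1 is optimal exactly when $\lambda_j$ is true or $D_j\gg D_{j+1}$. The three conditions $D_j\gg D_{j+1}$ cannot all hold, but any two can. Hence some ranking gives form 1 for every input if and only if the formula is satisfiable.

Run the learner, repeatedly presenting an input on which its current ranking gives form 0, with 1 as the form heard. If the formula is satisfiable, these data come from a target ranking. Every presentation is an error, so within the learner's polynomial bounds it reaches a ranking with no such input. If the formula is unsatisfiable, it never reaches one. Stopping at those bounds decides satisfiability in polynomial time. □
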